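# Identifying Digital Therapeutic Models: The Cost of Forced Exploration under Endogenous Adherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** Pulick et al. (2026) model a patient's engagement as a scalar linear system that is moved by recommendations and adherence, and that sets adherence through a logit link. They identify the model under any $(r,k)$-exploratory policy, which randomizes at least a fraction $r$ of every $k$ consecutive steps. Their bound grows exponentially with the patient's memory $\tau$, and they expect it to be loose in the number of treatments $M$. We determine how far it can be improved. **Methodology/results:** For $k\le\tau$, the best policy in their class needs order $(M^2/\epsilon^2)\sqrt\tau\,e^{\Theta(r^2\tau)}$ steps to reach accuracy $\epsilon$. The exponential factor is therefore unavoidable, and it increases with the amount of exploration. We compute its exact exponent for the best and the worst policy in the class. Outside the class, a policy that randomizes only at moderate engagement levels needs order $(M^2/\epsilon^2)\min\{\sqrt\tau,M^2/\epsilon^2\}$ steps, which is optimal. With no bound on memory, the optimal error after $T$ steps is of order $T^{-1/4}$ with feedback and $(\log T)^{-1/2}$ without it. For exploratory policies it does not tend to zero. **Managerial implications:** A fixed randomization quota can hold a patient in states where adherence is almost deterministic and little can be learned. Timing randomization by the observed state avoids this.

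## 1. Introduction

A digital therapeutic (DT) learns about a patient by recommending treatments and recording the response. Those recommendations also change the patient. Repeated prompts may create a burden under which the patient stops adhering, or a habit under which the patient always adheres. In either case the provider observes only one adherence outcome. It then cannot separate the effect of a recommendation from the effect of following it.

Pulick et al. (2026) give a model that contains both effects, along with a finite-time identification guarantee. In this paper, we prove lower bounds for identification in their model and give policies and estimators that match them.

### 1.1. Problem Context: Persistence and Trial Design

Let $\bar a$ bound the autoregressive coefficient of the engagement state, and call $\tau=1/(1-\bar a)$ the memory. Theorem 2 of Pulick et al. (2026) bounds the error in the dynamics parameters by $\tilde O(M^2/(r\underline p\sqrt T))$ under every $(r,k)$-exploratory policy. Here $\underline p$ is a lower bound on the adherence probability over all reachable states. The resulting trial length is

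$$\tilde O\Big(\frac{M^4}{r^2\epsilon^2}\,e^{2(B+\bar w)\tau}\Big),\tag{1}$$

where $B$ bounds the one-step effect of treatment and $\bar w$ bounds the noise.

The authors ask whether the dependence on $M$ can be tightened. The exponential factor is at least as consequential: with the parameter bounds used in their experiments it equals $e^{120}$. It comes from evaluating adherence at the most extreme state, so one might expect a finer analysis to remove it. We show that no analysis, estimator or policy within the class can make it subexponential.

### 1.2. Contribution

Write $n=M^2/\epsilon^2$. We make four contributions.

1. We show that the best $(r,k)$-exploratory policy needs order $n\sqrt\tau\,e^{\Theta(r^2\tau)}$ steps when $k\le\tau$ (Theorem 1).
2. We show that, at fixed memory, the sharp error rate valid over the whole class is $M/\sqrt{rT}$ (Proposition 3). This settles the dependence on $M$ and $r$.
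3. We find the exact exponential growth rate for the best and the worst policy in the class (Theorem 2). The best policy's cost becomes polynomial once rest periods exceed about $\frac12\tau\log\tau$ (Corollary 1).
4. We find the optimal trial length among all policies, and among policies scheduled in advance (Theorem 3). Both results include the unit-root case $\bar a=1$.

## 2. Literature review

Three lines of work are relevant: finite-time identification, binary response models, and trial design.

### 2.1. Finite-time system identification

Simchowitz et al. (2018) show that least squares can learn linear systems without mixing, and Pulick et al. (2026) build on their method. Wagenmaker and Jamieson (2020), Chatzikiriakos et al. (2025) and Ito and Proutiere (2026) study the gain from designing inputs to linear systems. Tsiamis and Pappas (2021) prove lower bounds that are exponential in the state dimension.

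For nonlinear systems, Mania et al. (2022) give a piecewise-affine example in which random inputs fail. Musavi et al. (2026) show that random inputs give a $T^{-1/2}$ rate for analytic features, with implicit excitation constants. Our system is scalar and stable, and noise excites it directly. The difficulty is created by the exploratory inputs themselves.

### 2.2. Binary responses with persistent covariates

The closest precedent for our $T^{-1/4}$ rate is Park and Phillips (2000). They show that maximum likelihood in binary choice models with integrated regressors has components converging at this rate, governed by Brownian local time. Their result is a limit theorem for an uncontrolled regressor. Ours is a finite-sample minimax bound over all ways of controlling a state that depends on earlier responses. Concentrating binary trials near the median response is an old principle (Dixon and Mood 1948). Here the experimenter may have to wait for the state to return there.

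### 2.3. Micro-randomized trials

Micro-randomized trials repeatedly randomize prompts within a patient (Klasnja et al. 2015), sometimes with state-dependent probabilities (Dempsey et al. 2020). Glynn et al. (2020) study adaptive design under temporal interference. Our estimator uses inverse probability weighting (Horvitz and Thompson 1952) and, as in Boruvka et al. (2018), uses randomization to cancel a nuisance term.

## 3. Patient model and policy classes

### 3.1. Model definition

At step $t$ the provider observes $x_t$ and chooses $u_t\in\{0,1,\dots,M\}$, where $0$ is the null action. If $u_t=i\ne0$, then $d_t\sim\mathrm{Ber}(\sigma(x_t+\mu_i))$ and $v_t=b_i+c_id_t$, where $\sigma$ is the sigmoid. If $u_t=0$, then $d_t=v_t=0$. The state follows

$$x_{t+1}=ax_t+v_t+w_t,\qquad x_1=w_0 .$$

A *patient* is a choice of $\theta=(a,b,c)$ and $\mu$ with $a\in[0,\bar a]$, $|b_i|\le\bar b$, $|c_i|\le\bar c$ and $|\mu_i|\le\bar\mu$. The bounds $\bar b,\bar c,\bar\mu$ are positive, and $B=\bar b+\bar c$. We keep the assumptions of Pulick et al. (2026).

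**Assumption 1 (Observation).** States, actions and adherence decisions are all observed.

**Assumption 2 (Noise).** The $w_t$ are i.i.d. with a symmetric log-concave density $f_w$ supported in $[-\bar w,\bar w]$.

If $\bar a<1$, then $|x_t|\le C_x:=(B+\bar w)\tau$. Throughout, $\kappa$ and $C$ denote small and large positive constants that may change between uses. They depend only on $\bar b,\bar c,\bar\mu$ and $f_w$, and in particular not on $M,r,k,\bar a$ or $\epsilon$.

### 3.2. Policies and trial length

Let $\mathcal F_t$ be the history up to the observation of $x_t$. A policy next chooses a flag $\xi_t\in\{0,1\}$, possibly at random. If $\xi_t=1$, the step is *exploratory* and $u_t$ is a fresh uniform draw from $\{0,\dots,M\}$. Otherwise the policy chooses $u_t$ freely. The flags are recorded.

**Definition 1.** A policy is *$(r,k)$-exploratory* if any $k$ consecutive steps include at least $m=\lceil rk\rceil$ exploratory steps. It is *prespecified* if its flags and actions are all drawn before the trial, independently of the patient.

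The exploratory class depends on $r$ only through $m$, so we take $r=m/k$. In particular, $r\ge1/k$.

**Definition 2.** The *trial length* of a policy is the least $T$ for which some estimator using $T$ transitions satisfies, for every patient,
$$\mathbf P\big(\|\hat\theta-\theta\|_2\le\epsilon\ \text{ and }\ \|\hat\mu-\mu\|_2\le\epsilon\big)\ge 3/4 .$$
Its infimum and supremum over $(r,k)$-exploratory policies are $T_{\rm best}$ and $T_{\rm worst}$. Its infima over all policies and over prespecified policies are $T_{\rm all}$ and $T_{\rm pre}$.

## 4. System identification under exploratory policies

In this section $\bar a<1$, although Propositions 1 and 2 also hold for $\bar a=1$.

### 4.1. Estimators and gated policies

Put $K_0=1+2(B+\bar w)$, and call step $t$ *central* if $|x_t|\le K_0$. The policy GATE explores on central steps and takes the null action on all others. The policy GATE$(r,k)$ also explores on the first $m$ steps of each period of length $k$. We call these steps *forced*. They make the policy $(r,k)$-exploratory.

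Our estimator has parameters $K,N\ge1$ and uses the weights
$$\omega_t=\xi_t\,e^{-|x_t|}\,\mathbf 1\{|x_t|\le K\}.$$
Once their running sum reaches $N$, all later weights are set to zero. Let $W$ be the resulting total. Write $\sigma_1=\sigma$ and $\sigma_0=1-\sigma$, and define

$$S_i(z)=(M+1)\sum_t\omega_te^{|x_t|}\mathbf 1\{u_t=i\}\big(d_t-\sigma(x_t+z)\big),$$

$$U_{i,d}(z)=(M+1)\sum_t\omega_t\,x_{t+1}\Big(\frac{\mathbf 1\{u_t=i,d_t=d\}}{\sigma_d(x_t+z)}-\mathbf 1\{u_t=0\}\Big).$$

Let $\hat\mu_i$ minimize $|S_i|$ on $[-\bar\mu,\bar\mu]$. Estimate $\beta_{i,d}=b_i+dc_i$ by $U_{i,d}(\hat\mu_i)/W$, clipped to $[-B,B]$ (or by zero if $W=0$). This determines $\hat b$, $\hat c$ and fitted values $\hat v_t$. Finally, set
$$\hat a=\frac{\sum_{t\le T}\operatorname{sgn}(x_t)(x_{t+1}-\hat v_t)}{\sum_{t\le T}|x_t|}.$$

The contrast with the null action cancels $ax_t$ in expectation, so $b$ and $c$ are estimated without knowing $a$. This achieves the separation that Pulick et al. (2026) proposed as a route to better rates.

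### 4.2. Identification strategy

Two propositions reduce identification to the question of where the state lies when recommendations are made.

**Proposition 1 (Sufficient information).** *If $\mathbf P(W\ge N)\ge0.8$, then with probability at least $3/4$ both estimation errors are at most $CKM/\sqrt N$.*

Thus $N=CK^2n$ suffices. For the converse, let $x^+=\max\{x,0\}$ and put
$$I_T=\mathbf E\sum_{t\le T}\mathbf 1\{u_t\ne0\}e^{-|x_t|},\qquad J_T=\mathbf E\sum_{t\le T}\mathbf 1\{u_t\ne0\}e^{-x_t^+}.$$
A *refusal* is a step with $u_t\neq0$ and $d_t=0$. If $R_T$ counts refusals, then $I_T\le J_T\le T$ and $\kappa J_T\le\mathbf ER_T\le CJ_T$.

Call a patient *responsive* if $a=\bar a$, $b_i\ge\bar b/2$ and $c_i\ge0$ for all $i$. Call the noise *regular* if $\int(\sqrt{f_w(y-h)}-\sqrt{f_w(y)})^2dy\le Ch^2$ for all $h$. An example is $f_w(y)\propto\cos^2(\pi y/(2\bar w))$ on $[-\bar w,\bar w]$.

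**Proposition 2 (Necessary information).** *Let $n\ge CM$, and fix a policy and a horizon $T$.*

*(a) If $\mu$ can be estimated to accuracy $\epsilon$ with probability $3/4$ for every patient, then for every $\theta$ some $\mu$ gives $I_T\ge\kappa n$.*

*(b) If the noise is regular and $\theta$ can be so estimated, then some responsive patient has $J_T\ge\kappa n$.*

Both proofs are in Appendix A.1.

### 4.3. Identification results

**Theorem 1 (Cost of forced exploration).** *Let $k\le\tau$ and $n\ge C(M+k^2)$. Then*
$$\kappa\,n\sqrt\tau\,e^{\kappa r^2\tau}\ \le\ T_{\rm best}\ \le\ C\,n\sqrt\tau\,e^{Cr^2\tau}.$$
*GATE$(r,k)$ attains the upper bound.*

The proof is in Appendices A.2 and A.3. For intuition, suppose that all treatments move the state in the same direction. Forced exploration displaces the state by about $r\tau$, while noise spreads it by about $\sqrt\tau$. Returning to the center is then a deviation of $r\sqrt\tau$ standard deviations. The condition on $n$ does not involve $\tau$, so a fixed accuracy already requires exponential time.

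The guarantee (1) covers every policy in the class, so its sharp form concerns $T_{\rm worst}$.

**Proposition 3 (Fixed memory).** *If $n\ge C(M+k)$, then $\kappa n/r\le T_{\rm worst}\le Ce^{C\tau}n/r$.*

At fixed $\tau$, the error rate $\tilde O(M^2/(r\sqrt T))$ therefore improves to $M/\sqrt{rT}$ and no further. To state the exact dependence on $\tau$, define

$$g(s)=-\log\frac{1+Me^{-s}}{M+1},\qquad \Lambda(s)=\log\mathbf Ee^{sw_0},\qquad \chi_j=\mathbf 1\{j\bmod k\ge k-m\}.$$

The sequence $\chi$ is the sparsest admissible exploration schedule, read backward in time. Set

$$\mathcal E=\max_{a\in[0,\bar a],\ \lambda\in[0,1]}\ \sum_{j\ge0}\big[\chi_j\,g(B\lambda a^j)-\Lambda(\lambda a^j)\big],\qquad \phi(a)=\frac{a^{k-m}-a^k}{1-a^k},$$

$$\Gamma_{\rm best}=\max_{\lambda\in[0,1]}\int_0^\lambda\frac{r\,g(Bs)-\Lambda(s)}{s}\,ds,$$

$$\Gamma_{\rm worst}=\max_{\lambda\in[0,1]}\int_0^\lambda\frac{r\,g(Bs)+(1-r)Bs-\Lambda(s)}{s}\,ds .$$

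**Theorem 2 (Exact exponents).** *For every $k$ and every $n\ge C(M+k^2)$,*
$$\big|\log(T_{\rm best}/n)-\mathcal E\big|\le C\log(2k\tau),\qquad \kappa\tau\phi(\bar a)^2\le\mathcal E\le C\tau\phi(\bar a)^2 .$$
*Moreover,*
$$\big|\log(T_{\rm best}/n)-\tau\Gamma_{\rm best}\big|+\big|\log(T_{\rm worst}/n)-\tau\Gamma_{\rm worst}\big|\le C(k+\log\tau).$$

The proof is in Appendix A.4. We have $0<\Gamma_{\rm best}\le\Gamma_{\rm worst}<B$. For fixed $k$, the exponent $2(B+\bar w)$ in (1) can thus be lowered to $\Gamma_{\rm worst}$, and no guarantee for $(\theta,\mu)$ can have a smaller one.

Large $k$ permits long rests between bursts of exploration. If $k-m\sim\alpha\tau\log\tau$ with $r\in(0,1)$ fixed, then $\phi(\bar a)=\tau^{-\alpha+o(1)}$. Theorem 2 then gives a sharp threshold.

**Corollary 1 (Washout).** *Fix $r\in(0,1)$ and $\alpha>0$. Let $\tau\to\infty$ with $k-m\sim\alpha\tau\log\tau$ and $n\ge C(M+k^2)$. Then $T_{\rm best}/n=\exp(\tau^{1-2\alpha+o(1)})$ if $\alpha<1/2$, and $T_{\rm best}/n=\tau^{O(1)}$ if $\alpha>1/2$.*

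## 5. Design optimization

We now remove the exploration quota. We also allow $\bar a=1$, in which case $\tau=\infty$.

**Theorem 3 (Optimal designs).** *Let $\bar a\in[0,1]$ and $n\ge CM$. Then*
$$\kappa\,n\min\{n,\sqrt\tau\}\le T_{\rm all}\le C\,n\min\{n,\sqrt\tau\},$$
$$\min\{e^{\kappa n},\kappa n\tau\}\le T_{\rm pre}\le\min\{e^{Cn},Cn\tau\}.$$
*GATE attains the first upper bound. The second is attained by exploring independently, with probability $t^{-1/2}$ or with a constant probability of order $\tau^{-1/2}$, and otherwise taking the null action.*

The proof is in Appendices A.2 and A.3. GATE needs no knowledge of $\tau$ or $\epsilon$. Comparing Theorems 1 and 3 at small $\epsilon$ and $k\le\tau$, a quota costs only a constant factor exactly when $r=O(\tau^{-1/2})$.

**Corollary 2 (Unbounded memory).** *Fix $M,r,k$ and let $\bar a=1$. As $T\to\infty$, the best achievable accuracy is of order $T^{-1/4}$ among all policies and of order $(\log T)^{-1/2}$ among prespecified policies. Among $(r,k)$-exploratory policies it is bounded away from zero.*

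The first two claims invert Theorem 3. For the third, the patient class contains every class with $\bar a<1$, so we may let $\tau\to\infty$ in Theorem 1.

**Remark 1.** All our lower bounds hold for $\mu$ alone. With regular noise, those in Theorem 1, in Proposition 3 and for $T_{\rm all}$ also hold for $\theta$ alone. Their proofs bound $J_T$ for every responsive patient, so Proposition 2(b) applies.

## 6. Managerial implications and limitations

1. *More randomization can yield less information.* When treatment effects accumulate, a quota well above $\tau^{-1/2}$ moves some patients away from the states at which adherence is informative.
2. *State measurements should determine the timing of randomization.* At high accuracy, gating saves a factor of order $\sqrt\tau$ over the best schedule fixed in advance. With no bound on memory, it replaces a trial length exponential in $\epsilon^{-2}$ by a polynomial one.

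### 6.1. Limitations and extensions

These results are worst-case. The hard patients have long memory and treatments that all act in one direction, and a given cohort may contain few such patients. We work at a fixed confidence level and have not optimized constants. The upper bounds use the estimator of Section 4.1, and we make no claim that ordinary least squares attains them. The lower bounds do not imply large regret, since a patient who is hard to identify may be easy to treat.

## 7. Conclusion

The identification guarantee of Pulick et al. (2026) improves to $M/\sqrt{rT}$ at fixed memory. Its exponential dependence on memory can be reduced to the rate in Theorem 2, but it cannot be removed within the exploratory class. Without the quota, a simple state-dependent rule is minimax optimal up to constants for every memory length.

## Appendix A. Supporting proofs

We use the following elementary bounds, which hold uniformly in $M$. On $[0,B]$ we have $\kappa s\le g(s)\le s$, $0\le g'\le1$ and $|g''|\le1/4$. The function $\Lambda$ is even, and $\kappa s^2\le\Lambda(s)\le Cs^2$ on $[0,1]$. For $|z|\le\bar\mu$,
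$$\kappa e^{-|x|}\le\sigma'(x+z)\le Ce^{-|x|},\qquad \sigma_d(x+z)\ge\sigma'(x+z).$$

### A.1. Estimation and testing

**Proof of Proposition 1.** The truncated weight $\omega_t$ is determined by $(\mathcal F_t,\xi_t)$, and $W\le2N$. Define
$$W_i=(M+1)\sum_t\omega_t\mathbf 1\{u_t=i\},\qquad W_{i,d}=(M+1)\sum_t\omega_t\frac{\mathbf 1\{u_t=i,d_t=d\}}{\sigma_d(x_t+\mu_i)} .$$
Given $(\mathcal F_t,\xi_t)$, the $t$-th term of $U_{i,d}(\mu_i)$ has mean $\omega_t[(ax_t+\beta_{i,d})-ax_t]=\omega_t\beta_{i,d}$. Hence each of
$$W_i-W,\qquad W_{i,d}-W,\qquad S_i(\mu_i),\qquad K^{-1}\big(U_{i,d}(\mu_i)-W\beta_{i,d}\big)$$
is a sum of martingale differences. We have $\omega_te^{|x_t|}\le1$, and $|x_{t+1}|\le CK$ whenever $\omega_t>0$. So each difference has conditional variance at most $CM\omega_t$, and each sum has second moment at most $CMN$.

Let $G=\{W\ge N\}$ and $G_i=G\cap\{W_i\ge N/2,\ W_{i,0}\le3N,\ W_{i,1}\le3N\}$. Chebyshev's inequality gives $\mathbf P(G\setminus G_i)\le CM/N$.

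On $[-\bar\mu,\bar\mu]$ we have $-S_i'\ge\kappa W_i$. We also have $|U_{i,d}'|\le CKW_{i,d}$, because
$$\big|\partial_z\,\sigma_d(x+z)^{-1}\big|\le\sigma_d(x+z)^{-1}\le e^{2\bar\mu}\sigma_d(x+\mu_i)^{-1}.$$
Since $|S_i(\hat\mu_i)|\le|S_i(\mu_i)|$, it follows that on $G_i$,
$$|\hat\mu_i-\mu_i|\le\frac{C|S_i(\mu_i)|}{N},\qquad |\hat\beta_{i,d}-\beta_{i,d}|\le\frac{|U_{i,d}(\mu_i)-W\beta_{i,d}|}{N}+CK|\hat\mu_i-\mu_i| .$$
Off $G_i$ these errors are at most $C$. Each coordinate therefore contributes at most $CK^2M/N$ to the expected squared error on $G$. By Markov's inequality, the total error in $(b,c,\mu)$ is at most $CKM/\sqrt N$ with probability at least $0.79$.

For the remaining parameter,
$$|\hat a-a|\le\frac{T\max_{i,d}|\hat\beta_{i,d}-\beta_{i,d}|+\big|\sum_t\operatorname{sgn}(x_t)w_t\big|}{\sum_t|x_t|}.$$
Each $x_t$ has a density bounded by $\sup f_w<\infty$. Markov's inequality, applied to the number of $t$ with $|x_t|\le\kappa$, shows that the denominator is at least $\kappa T/2$ with probability $0.99$. The noise sum is at most $C\sqrt T$ with probability $0.99$. Finally, $T\ge N$ because $\omega_t\le1$. ∎

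**Proof of Proposition 2.** We use Assouad's method (Tsybakov 2009, Chapter 2). Let $\Delta=4\epsilon/\sqrt M$, which is small because $n\ge CM$. Index patients by $s\in\{0,1\}^M$ so that flipping $s_i$ moves the $i$-th coordinate of the target by $2\Delta$.

Rounding an $\epsilon$-accurate estimate misclassifies at most $M/16$ bits. The expected fraction of misclassified bits is therefore at most $5/16$. Any test between two laws has average error at least $(1-\mathrm{TV})/2$. It follows that the total variation distance between the trajectory laws at $s$ and at $s$ with bit $i$ flipped, averaged over $(s,i)$, satisfies
$$\overline{\rm TV}\ge3/8 .$$

(a) Fix $\theta$ and take $\mu_i=2\Delta s_i$. By the chain rule, the Kullback–Leibler divergence between these two laws is at most $C\Delta^2\,\mathbf E_s\sum_t\mathbf 1\{u_t=i\}e^{-|x_t|}$. Pinsker's and Jensen's inequalities give $\overline{\rm TV}^2\le C\Delta^2\max_sI_T/M$. Hence $\max_sI_T\ge\kappa n$.

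(b) Take $a=\bar a$, $\mu=0$, $b_i=\bar b-2\Delta s_i$ and $c_i=2\Delta s_i$. These patients are responsive. Flipping $s_i$ changes only the law of $x_{t+1}-ax_t$ at refusals of treatment $i$. Generate those values from a separate i.i.d. list, and share all other randomness between the two patients.

By regularity and tensorization of the Hellinger distance, the first $j$ entries of the two lists can be coupled to disagree with probability at most $C\Delta\sqrt j$. Choose $j=\lfloor\kappa/\Delta^2\rfloor\ge1$ so that this is at most $1/8$. When these entries agree, the trajectories agree unless treatment $i$ is refused more than $j$ times. Thus $3/8\le1/8+\max_s\mathbf E_sR_T/(Mj)$, which gives the claim. ∎

**Proof of Proposition 3.** With $K=\max\{1,C_x\}$, every $(r,k)$-exploratory policy accumulates weight at least $e^{-K}r(T-k)$ before truncation. Proposition 1 gives the upper bound. The policy that explores only on forced steps, and otherwise takes the null action, has $J_T\le rT+k$. Proposition 2 gives the lower bound. ∎

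### A.2. Lower bounds in Theorems 1 and 3

The first lemma is a drift argument, analogous to bounding local time by Tanaka's formula.

**Lemma 1.** *Let $\bar a\in[1/2,1]$ and $L\ge1$. For every policy and every responsive patient,*
$$J_T\le CL+C\Big(\frac1L+\frac L\tau\Big)\sum_{t\le T}\mathbf Ee^{-x_t^+/(4L)}.$$

*Proof.* Let $f(x)=L\log(1+e^{-x/L})$. Then
$$\tfrac12e^{-x^+/L}\le-f'(x)\le e^{-x^+/L},\qquad 0\le f''(x)\le L^{-1}e^{-x^+/L}.$$
For a responsive patient, $v=0$ if $u=0$ and $v\in[\bar b/2,B]$ otherwise. One transition splits into three parts:
$$f(\bar ax)-f(x)\le\tau^{-1}x^+e^{-x^+/(2L)}\le4L\tau^{-1}e^{-x^+/(4L)},$$
$$f(\bar ax+v)-f(\bar ax)\le-\tfrac v2e^{-(x^++B)/L}\le-\kappa\mathbf 1\{u\ne0\}e^{-x^+},$$
$$\mathbf E_wf(\bar ax+v+w)-f(\bar ax+v)\le CL^{-1}e^{-x^+/(2L)}.$$
The last line uses Taylor's theorem and $\mathbf Ew=0$. Sum over $t$, and use $f\ge0$ and $f(x_1)\le CL$. ∎

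**Lemma 2.** *Consider an $(r,k)$-exploratory policy. For $\beta\ge0$ and $1\le\ell<t$, put*
$$y^\beta=\sum_{j=0}^{\ell-1}\bar a^j\big(w_{t-1-j}+\beta\,\xi_{t-1-j}\mathbf 1\{u_{t-1-j}\ne0\}\big).$$
*Then, for $\lambda\ge0$,*
$$\mathbf E\big[e^{-\lambda y^\beta}\mid\mathcal F_{t-\ell}\big]\le\exp\Big(-\sum_{j<\ell}\big[\chi_jg(\beta\lambda\bar a^j)-\Lambda(\lambda\bar a^j)\big]\Big).$$

*Proof.* Conditioning one step at a time shows that
$$\exp\Big(-\lambda y^\beta+\sum_{j<\ell}\big[\xi_{t-1-j}\,g(\beta\lambda\bar a^j)-\Lambda(\lambda\bar a^j)\big]\Big)$$
has conditional mean one. Any $qk+s$ consecutive steps, with $0\le s<k$, include at least $qm+(s-k+m)^+$ exploratory steps. Hence $\sum_{j<i}\xi_{t-1-j}\ge\sum_{j<i}\chi_j$ for every $i\le\ell$. The numbers $g(\beta\lambda\bar a^j)$ are nonnegative and nonincreasing in $j$. By summation by parts, replacing $\xi_{t-1-j}$ with $\chi_j$ can only decrease the displayed variable. ∎

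**Lower bound in Theorem 1.** By Proposition 2, it suffices to show that for $k\le\tau$ every responsive patient satisfies
$$J_T\le Ck+CT\tau^{-1/2}e^{-\kappa r^2\tau}.\tag{2}$$
If $\tau<2$, this follows from $J_T\le T$. If $\tau\ge2$ and $r^2\tau<1$, apply Lemma 1 with $L=\sqrt\tau<1/r\le k$.

In the remaining case, let $t>k$ and $t^\circ=\min\{t,\tau\}$. With $\ell=t-1$ and $\beta=\bar b/2$ we have $x_t\ge y^\beta-\bar w$. Since $\bar a^\tau\ge1/4$,
$$\sum_{j<\ell}\chi_j\bar a^j\ge\frac m4\Big\lfloor\frac{\min\{t-1,\tau\}}k\Big\rfloor\ge\frac{rt^\circ}{16}.$$
Lemma 2 gives $\mathbf Ee^{-\lambda x_t}\le C\exp(-(\kappa\lambda r-C\lambda^2)t^\circ)$ for $\lambda\le1$. Take $\lambda$ to be a small constant multiple of $r$, and put $L=1/(4\lambda)$. Then $1/L+L/\tau\le Cr$, and Lemma 1 yields
$$J_T\le C/r+Cr\big(k+r^{-2}+Te^{-\kappa r^2\tau}\big).$$
Now (2) follows from $1/r\le k$ and $re^{-\kappa r^2\tau}\le C\tau^{-1/2}e^{-\kappa r^2\tau/2}$. ∎

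**Lower bounds in Theorem 3.** If $\bar a<1/2$, both follow from $J_T\le T$. Assume $\bar a\ge1/2$. Lemma 1 with $L=\sqrt{\min\{T,\tau\}}$ gives $J_T\le C(\sqrt T+T/\sqrt\tau)$. Proposition 2 then bounds $T_{\rm all}$.

For $T_{\rm pre}$, take $a=\bar a$, $b_i=\bar b$ and $c_i=0$, and condition on the schedule. Then $x_t=\bar b\nu_t+Z_t$, where
$$\nu_1=0,\qquad \nu_{t+1}=\bar a\nu_t+\mathbf 1\{u_t\ne0\},$$
and $Z_t$ is a linear combination of noise terms. Convolution preserves symmetry and log-concavity. The density of $Z_t$ is therefore symmetric and unimodal, so it is at most $1/(2|z|)$ at $z$. Splitting on whether $|Z_t|\ge\bar b\nu_t/2$ gives
$$\mathbf Ee^{-|x_t|}\le\min\Big\{1,\ e^{-\bar b\nu_t/2}+\frac2{\bar b\nu_t}\Big\}\le\frac C{1+\nu_t}.$$
Also $1+\nu_{t+1}\ge\bar a(1+\nu_t+\mathbf 1\{u_t\ne0\})$, so
$$\log(1+\nu_{t+1})-\log(1+\nu_t)\ge\frac{\mathbf 1\{u_t\ne0\}}{2(1+\nu_t)}-\frac2\tau .$$
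Summing over $t$ gives $I_T\le C(\log(1+T)+T/\tau)$. Proposition 2(a) completes the proof. ∎

### A.3. Upper bounds in Theorems 1 and 3

Call a step *informative* if it is both central and exploratory. By Proposition 1 with $K=K_0$, it suffices to collect $Cn$ informative steps with probability $0.8$.

For the policies in this subsection, a noncentral step $t$ has $u_t\ne0$ with conditional probability at most a deterministic number $p_t$. Every patient therefore satisfies
$$\mathbf Ex_{t+1}^2\le\bar a\,\mathbf Ex_t^2+2Bp_t\mathbf E|x_t|+C .$$
Iterating, and solving the resulting quadratic inequality for $\max_{s\le t}(\mathbf Ex_s^2)^{1/2}$, gives
$$\mathbf E|x_t|\le C\sqrt{\min\{t,\tau\}}+C\max_{s\le t}\sum_{i<s}\bar a^{s-1-i}p_i .\tag{3}$$

**Lemma 3 (One block).** *Relabel a block of steps as $0,\dots,\ell-1$. Suppose each central step in it is exploratory with conditional probability at least $q$. Let $p_{\rm tot}=\sum_{t<\ell}p_t$, and let $V$ count its informative steps. For $\lambda\in(0,1]$ and integers $j\ge1$, conditionally on the history at the start of the block,*
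$$\mathbf P(V\ge j)+\frac{C\lambda}q\,\mathbf E\min\{V,j\}\ \ge\ e^{-\lambda(|x_0|+Bp_{\rm tot})}-e^{-\ell\Lambda(\lambda)} .$$

*Proof.* Put $h(x)=e^{-\lambda|x|}$. If $x>K_0$, then $|ax+v+w|\le x+v+w$, and a symmetric bound holds if $x<-K_0$. On noncentral steps, Jensen's inequality therefore gives
$$\mathbf E[h(x_{t+1})\mid\mathcal F_t]\ge h(x_t)e^{\Lambda(\lambda)-\lambda Bp_t}.$$
On central steps the same holds after subtracting $C\lambda$ from the right side. Indeed, the left side is at least $1-C\lambda$ and $e^{\Lambda(\lambda)}\le1+C\lambda$.

Let $\alpha_t=\exp(-t\Lambda(\lambda)-\lambda B\sum_{s=t}^{\ell-1}p_s)\le1$. Then
$$\mathbf E[\alpha_{t+1}h(x_{t+1})\mid\mathcal F_t]\ge\alpha_th(x_t)-C\lambda\mathbf 1\{|x_t|\le K_0\}.$$
Stop just after the $j$-th informative step, or at $\ell$ if there is none. The stopped value of $\alpha_th(x_t)$ has mean at most $\mathbf P(V\ge j)+e^{-\ell\Lambda(\lambda)}$. The expected number of central steps before stopping is at most $\mathbf E\min\{V,j\}/q$. Optional stopping gives the claim. ∎

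We also use a standard concentration bound. If $X_l\in[0,1]$ are adapted with conditional means $\bar X_l$, then $\exp\sum_l(\bar X_l/2-X_l)$ is a supermartingale. Hence, for $z\ge12$,
$$\mathbf P\Big(\sum X_l\le z/4,\ \sum\bar X_l\ge z\Big)\le e^{-z/4}\le0.05 .\tag{4}$$

**Lemma 4 (Many blocks).** *Let $D\ge1$. Consider $H\ge e^{CD^2}$ disjoint deterministic blocks, each satisfying*
$$\ell\ge CD^2,\qquad q\sqrt\ell\ge1/2,\qquad \mathbf E|x_0|+Bp_{\rm tot}\le D\sqrt\ell .$$
*With probability at least $0.9$ they contain at least $He^{-CD^2}\min(q\sqrt\ell)$ informative steps, the minimum being over blocks.*

*Proof.* Call a block good if $|x_0|+Bp_{\rm tot}\le40D\sqrt\ell$. Two applications of Markov's inequality show that at least half the blocks are good with probability $0.95$.

Apply Lemma 3 with $\lambda=C_1D/\sqrt\ell\le1$ and $j=\lceil q/\lambda\rceil$. For a large constant $C_1$, its right side on a good block is at least
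$$e^{-40C_1D^2}-e^{-\kappa C_1^2D^2}\ge\tfrac12e^{-40C_1D^2}.$$
Let $X=\min\{V,j\}/j$. Since $\lambda j/q\le1+2C_1D$, the left side is at most $CD$ times the conditional mean of $X$. That mean is therefore at least $e^{-CD^2}$ on good blocks. Apply (4), and use $V\ge jX\ge Xq\sqrt\ell/(C_1D)$. ∎

**Upper bound in Theorem 1.** For GATE$(r,k)$, take $q=1$ and let $p_t$ indicate the forced steps. Since $k\le\tau$, the sum in (3) is at most $m/(1-\bar a^k)\le2r\tau$. Blocks of length $\ell=\lceil\tau\rceil$ have $p_{\rm tot}\le3r\tau$. We may therefore take $D=C(1+r\sqrt\tau)$.

If $\ell\ge CD^2$, Lemma 4 shows that $Ce^{CD^2}(\tau+n\sqrt\tau)$ steps suffice. This has the required form, because $nr\ge1$ gives $\tau\le n\sqrt\tau\cdot r\sqrt\tau$.

Otherwise $\tau\le C(1+r^2\tau)$. Proposition 3 and $1/r\le k\le\tau$ then bound the trial length by $Cne^{C\tau}\le Cne^{Cr^2\tau}$. ∎

**Upper bounds in Theorem 3.** For GATE we have $q=1$ and $p_t=0$. Apply Lemma 3 at the start of the trial, with $j=\lceil Cn\rceil$, $\lambda=\kappa/j$ and $\ell=\lceil C/\lambda^2\rceil$. This gives
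$$\mathbf P(V\ge j)\ge e^{-\lambda\bar w}-e^{-\ell\Lambda(\lambda)}-C\lambda j\ge0.9,$$
so $Cn^2$ steps suffice. If $n\ge\sqrt\tau$, use Lemma 4 with blocks of length $\lceil C\tau\rceil$. By (3), $D$ is a constant. Hence $C(\tau+n\sqrt\tau)\le Cn\sqrt\tau$ steps suffice.

For the constant-probability design, take $\ell=\lceil C\tau\rceil$ and $q=p_t=\ell^{-1/2}$. For the design with $p_t=t^{-1/2}$, use the blocks $[2^l,2^{l+1})$ with $l\ge C$, on which $q\sqrt\ell\ge1/2$. In both cases (3) gives a constant $D$, so $Cn$ blocks suffice. Their total lengths are at most $Cn\tau$ and $e^{Cn}$, respectively. ∎

### A.4. Proof of Theorem 2

**Evaluating the exponents.** For $\beta\in\{\bar b,B\}$, let
$$\mathcal E_\beta(a)=\max_{\lambda\in[0,1]}\sum_{j\ge0}\big[\chi_jg(\beta\lambda a^j)-\Lambda(\lambda a^j)\big].$$
We have $\sum_j\chi_ja^j=\phi(a)/(1-a)$ and $\phi\le1$. The bounds on $g$ and $\Lambda$ therefore give
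$$\kappa\frac{\phi(a)^2}{1-a}\le\mathcal E_\beta(a)\le C\frac{\phi(a)^2}{1-a}.\tag{5}$$
The function $\phi$ is nondecreasing, because $1/\phi(a)-1=\sum_{j=1}^{k-m}a^{-j}\big/\sum_{j=0}^{m-1}a^j$. This proves the stated bounds on $\mathcal E$.

Two further facts convert sums into integrals.

1. If $z_j\in[0,B]$ is nonincreasing and summable, and $\chi'$ is any shift of $\chi$, then $|\sum_j(\chi_j'-r)z_j|\le Bk$ by summation by parts.
2. If $F(0)=0$ and $|F''|\le C$ on $[0,1]$, then $F(s)/s$ is Lipschitz. A Riemann sum with nodes $\lambda a^j$ gives
$$\sum_{j\ge0}F(\lambda a^j)=\frac1{1-a}\int_0^\lambda\frac{F(s)}s\,ds+O(1).\tag{6}$$

Together they give $\mathcal E=\tau\Gamma_{\rm best}+O(k)$. Below we put $t_0=\lceil\tau\log(2\tau)\rceil$, so that $\tau\bar a^{t_0}\le1/2$. Truncating any of these series after at least $t_0$ terms changes it by $O(1)$.

**Lower bounds.** The hard patient has $a=\bar a$, $b_i=\bar b$ and $c_i=\bar c$, with $\mu$ arbitrary. One refusal makes later refusals more likely, so we must control clusters of them.

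**Lemma 5.** *Suppose that, for all $t>t_0$,*
$$\mathbf P(\text{refusal at }t,\ \text{none in the preceding }t_0\text{ steps})\le\delta,$$
$$\mathbf P(\text{refusal at }t\mid\mathcal F_{t-t_0})\le\eta\le1/(2t_0^2).$$
*Then $\mathbf ER_T\le\mathbf ER_{2t_0}+2+4t_0T\delta$.*

*Proof.* Let $A_l$ be the event that the $l$-th block of $t_0$ steps contains a refusal. For $l\ge3$,
$$A_l\subseteq(A_l\setminus A_{l-1})\cup(A_{l-1}\setminus A_{l-2})\cup(A_l\cap A_{l-2}).$$
Hence $\mathbf P(A_l)\le2t_0\delta+\mathbf P(A_{l-2})/(2t_0)$. The sum $S$ of these probabilities over $3\le l\le\lceil T/t_0\rceil$ satisfies $S\le2T\delta+1/t_0+S/2$. Finally, $\mathbf ER_T\le\mathbf ER_{2t_0}+t_0S$. ∎

Under any $(r,k)$-exploratory policy, the hard patient has $\mathbf ER_{2t_0}\le Ck^2$. If $k>\tau$, this holds because $2t_0\le Ck^2$. Otherwise (2) gives the bound $Ck+C\tau e^{-\kappa\tau/k^2}\le Ck^2$. Since $n\ge C(M+k^2)$, Proposition 2 shows that, whenever Lemma 5 applies, the trial length satisfies
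$$T\ge\kappa n/(t_0\delta).\tag{7}$$

Consider $T_{\rm best}$. Decreasing $\bar a$ shrinks the patient class, so it suffices to prove the lower bound with $\mathcal E_B(\bar a)$ in place of $\mathcal E$. Use Lemma 2 with $\ell=t_0$. We always have $x_t\ge y^{\bar b}-C$. If the preceding $t_0$ steps contain no refusal, we also have $x_t\ge y^B-C$. Given $\mathcal F_t$, a refusal has probability at most $Ce^{-\lambda x_t}$ for every $\lambda\in[0,1]$. We may therefore take
$$\delta=Ce^{-\mathcal E_B(\bar a)},\qquad \eta=Ce^{-\mathcal E_{\bar b}(\bar a)} .$$
If $\eta\le1/(2t_0^2)$, then (7) is the desired bound. Otherwise (5) gives $\mathcal E_B(\bar a)\le C\log(2\tau)$, and the bound $T\ge\kappa n$ suffices.

For $T_{\rm worst}$, consider the policy that explores on forced steps and recommends treatment 1 on all others. Remove the factor $\xi_{t-1-j}$ from the definition of $y^\beta$. The same comparisons with $x_t$ hold. The terms of $y^\beta$ are now independent of each other and of $\mathcal F_{t-t_0}$, and
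$$-\log\mathbf Ee^{-\lambda y^\beta}=\sum_{j<t_0}\big[\xi_{t-1-j}\,g(\beta\lambda\bar a^j)+(1-\xi_{t-1-j})\beta\lambda\bar a^j-\Lambda(\lambda\bar a^j)\big].$$
For $\beta=B$, the two facts above give $\delta\le e^{-\tau\Gamma_{\rm worst}+Ck}$. For $\beta=\bar b$ and a small constant $\lambda$, we get $\eta\le Ce^{-\kappa\tau}$. Thus (7) applies unless $\tau\le C$, in which case $T\ge\kappa n$ again suffices.

**Upper bounds.** We use exponential tilting in the manner of Bahadur and Ranga Rao (1960). We also use the following form of the Berry–Esseen theorem (Feller 1971, §XVI.5). Suppose independent centered variables are bounded by $A$ and have total variance $s^2$. Then the distribution function of their sum is uniformly within $6A/s$ of that of $N(0,s^2)$.

**Lemma 6.** *Let $Y$ be a finite sum of independent variables, with $\mathbf EY\ge0$. Suppose their ranges have lengths at most $C$, and the squared lengths sum to at most $C\tau$. Then*
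$$\mathbf Ee^{-Y^+}\ge\kappa\tau^{-1/2}\min_{\lambda\in[0,1]}\mathbf Ee^{-\lambda Y}.$$

*Proof.* Let $\lambda$ be a minimizer, and let $\mathbf Q$ have density proportional to $e^{-\lambda Y}$. Then
$$\mathbf Ee^{-Y^+}=\mathbf Ee^{-\lambda Y}\cdot\mathbf E_{\mathbf Q}e^{\lambda Y-Y^+}.$$
The first-order conditions and $\mathbf EY\ge0$ leave two cases. Either $\mathbf E_{\mathbf Q}Y=0$, or $\lambda=1$ and $\mathbf E_{\mathbf Q}Y\ge0$. In both cases $\lambda Y-Y^+\ge-C_2$ on the event $|Y-\mathbf E_{\mathbf Q}Y|\le C_2$.

Under $\mathbf Q$ the summands remain independent, with total variance $s^2\le C\tau$. Take $C_2$ to be a large constant. If $s\le C_2/2$, the event has probability at least $3/4$ by Chebyshev's inequality. Otherwise Berry–Esseen gives probability at least $(\kappa C_2-C)/s\ge1/s$. ∎

Fix any patient and take $K=\max\{K_0,C_x\}$. Divide time into blocks of length $\ell=k\lceil t_0/k\rceil$. Consider a block that starts at time $s$. Put $t=s+\ell$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma x_s=|x_s|$. Weights below are taken before truncation.

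*GATE$(r,k)$.* Define
$$Y=\sum_{j<\ell}a^j\big(\varsigma w_{t-1-j}+B\chi_j\mathbf 1\{u_{t-1-j}\ne0\}\big).$$
The indices with $\chi_j=1$ are exactly the forced steps, so the summands are independent given $\mathcal F_s$. If some step in $[s,t]$ is central, it is informative. Otherwise the state keeps its sign and only forced steps can be non-null. In that case $|x_t|\le Y+C$, and step $t$ is itself forced. In both cases,
$$\sum_{i=s}^t\omega_i\ge\kappa e^{-Y^+}.$$
Lemma 6 gives $\mathbf E[e^{-Y^+}\mid\mathcal F_s]\ge\kappa\tau^{-1/2}e^{-\mathcal E}$. Each weight is counted in at most two blocks. By (4), $CN\sqrt\tau e^{\mathcal E}$ blocks accumulate weight $N$ with probability $0.95$. Taking $N=CK^2n$ in Proposition 1 gives
$$T_{\rm best}\le Cn\tau^{5/2}\ell\,e^{\mathcal E}.$$

*An arbitrary $(r,k)$-exploratory policy.* In each period, read the first $m$ exploratory actions from a list of uniform variables drawn in advance, independently of the noise. This does not change the law of the trajectory. Let $Z_l$ count the null actions on the list of the $l$-th period before $t$, and put
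$$Y=\sum_{j<\ell}a^j(\varsigma w_{t-1-j}+B)-B\sum_{l=1}^{\ell/k}a^{lk}Z_l .$$
Then $\varsigma x_t\le Y+C$. After writing each $Z_l$ as a sum of indicators, $Y$ satisfies the conditions of Lemma 6 given $\mathcal F_s$. The indicator of a null action has log moment generating function $z-g(z)$, which is nondecreasing. Comparing terms within periods and using (6), we obtain for every $\lambda\in[0,1]$
$$-\log\mathbf Ee^{-\lambda Y}\le\sum_{j<\ell}\big[r\,g(B\lambda a^j)+(1-r)B\lambda a^j-\Lambda(\lambda a^j)\big]+mB\le\tau\Gamma_{\rm worst}+Ck .$$

If $\varsigma x_i<0$ for some $i\in(s,t]$, then $|x_i|\le B+\bar w$ at the first such $i$. Otherwise $|x_t|\le Y+C$. Either way, some $i\in[s,t]$ has $|x_i|\le Y^++C$. One of the steps $i,\dots,i+k-1$ is exploratory, and $|x|$ grows by at most $B+\bar w$ per step. Therefore
$$\sum_{i=s}^{t+k-1}\omega_i\ge e^{-Ck}e^{-Y^+}.$$
Each weight is again counted at most twice. Lemma 6, inequality (4) and Proposition 1 give
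$$T_{\rm worst}\le Cn\tau^{5/2}\ell\,e^{\tau\Gamma_{\rm worst}+Ck}.$$
Since $\ell\le k+t_0$, the upper and lower bounds agree to the precision stated in Theorem 2. ∎
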